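# Sampling Binary Data at a Single Noise Level Where Diffusion Models Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Walk-jump sampling uses a denoiser at one noise level, whereas diffusion models reverse a whole noise process. We prove that the first approach can succeed where the second fails, for a wide class of noise processes at once. Assuming that one-way functions exist, we construct a distribution on the Boolean hypercube that walk-jump sampling with Bernoulli noise generates in polynomial time, with vanishing error in total variation. On this distribution, no polynomial-size network can reverse Gaussian, bit-flip or masking noise, or generate the bits autoregressively in any adaptive order. The same holds for correlated and learned noises, of any polynomial complexity fixed in advance, that reveal the data gradually. Until the noise has almost vanished, every network has the same denoising loss as on structureless data, up to a negligible term. The cryptographic assumption is necessary. Under a stronger assumption, we obtain a separation on a bounded-degree Markov random field. There, a local denoiser and a constant number of sweeps suffice for walk-jump sampling, while every coordinatewise diffusion model loses a constant number of bits per dimension.

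## 1 Introduction

Suppose that we want new samples from a distribution $p$ on $\{-1,1\}^d$, and that our tool is a network trained to remove noise. There are two established ways to use it.

*Walk-jump sampling* (Saremi and Hyvärinen, 2019) fixes one noise level, runs a Markov chain on the noisy distribution, and denoises the result. Bach and Saremi (2025) developed a binary version. The noisy vector is $y=x\circ\varepsilon$, where $\circ$ is the pointwise product and the signs $\varepsilon_i$ are independent with mean $\tanh\alpha$. Its law and its denoiser are
$$
q_\alpha(y)=\sum_x p(x)\frac{e^{\alpha x^\top y}}{(2\cosh\alpha)^d},\qquad m(y)=\mathbb E[x|y]=\frac1\alpha\nabla\log q_\alpha(y).
$$

*Diffusion models* generate a sequence of increasingly informative observations of $x$. Gaussian and discrete diffusions, autoregressive models and multi-measurement sampling all have this form (Montanari, 2023; Saremi et al., 2024).

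Existing theory favors the second way. A walk may mix slowly, as it does when $p$ is uniform on two opposite vertices and $\alpha$ is constant. Diffusion models converge for essentially every distribution, provided that their denoisers are accurate (Chen et al., 2023). But this proviso concerns *every* noise level, and walk-jump sampling needs it at only one. Can that difference make a single noise level the better choice? An example in which one particular diffusion fails does not settle the question, because a different noise, or a different order of generation, often repairs the failure.

### 1.1 Contributions

Our first contribution is one distribution $p$ with the following properties, the last two assuming one-way functions.

- **Walk-jump sampling succeeds** (Theorem 3.2). The denoiser at level $\alpha$ has a polynomial-size approximation, and any sufficiently accurate approximation gives a polynomial-time sampler with vanishing total variation error. The level $\alpha$ may be any constant in $(0,1]$, or as small as $d^{-1/2+\epsilon}$.
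- **Training under lossy noise sees no structure** (Theorem 4.3). If the noise leaves a small power of $d$ bits undetermined, then $p$ cannot be told apart from independent uniform bits, each repeated a fixed number of times. A well-trained model then generates that trivial distribution, which is at Wasserstein distance at least $(1/4-o(1))d$ from $p$ (Corollary 4.4).
- **Gradual noise cannot be reversed** (Theorem 4.6). Every polynomial-size reverse model is at total variation distance $1-o(1)$ from the true reverse process.

The last two results allow the noise to be chosen *after* seeing $p$. They cover all adaptive coordinatewise noises, Gaussian noise with general covariance schedules, and noises computed by circuits of any polynomial size fixed in advance. The existence of such a separation is equivalent to the existence of one-way functions.

Our second contribution shows that the phenomenon also occurs for very well-behaved distributions (Theorem 5.1). Under an assumption on local pseudorandom generators, we give a Markov random field with bounded degree and bounded interactions, whose smoothed version satisfies a dimension-free log-Sobolev inequality. Walk-jump sampling needs only a local denoiser of constant accuracy. Yet the variational bound of every coordinatewise diffusion or autoregressive model is off by $\Omega(d)$.

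Both constructions rest on one idea. A sample contains a noisy copy of a pseudorandom string, and that same copy serves as the key under which the seed of the string is stored. A complete sample reveals its seed, so a walk can evaluate the density. An incomplete sample may carry a great deal of information about the seed, but none that an efficient algorithm can use.

### 1.2 Related work

The closest works are Ghio et al. (2024) and Montanari and Vu (2025). The former use statistical physics to predict regimes of spin glass models in which Monte Carlo methods succeed while Gaussian diffusion and autoregression fail. The latter give an easily sampled distribution whose Gaussian denoiser is intractable, under a conjecture on sparse matrix estimation. Both study specified noise processes. Lin et al. (2021) prove limitations of autoregression in a fixed order. Kim et al. (2025) and Bhatt et al. (2026) show that a well-chosen order can avoid such obstacles. To our knowledge, no earlier separation allows the noise process to be tuned to the distribution.

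Gupta et al. (2024) use one-way functions to show that *conditional* sampling is hard for a prior on which diffusion works. Xun and Price (2026) and Chen and Wang (2026) prove polynomial lower bounds on the number of calls to a given denoiser. Our bounds are superpolynomial and concern the denoiser itself.

Storing a secret under the hash of a long string comes from all-or-nothing transforms and leakage-resilient storage (Canetti et al., 2000; Davì et al., 2010). Using one highly independent hash against a bounded class of sources is due to Trevisan and Vadhan (2000). Our mixing proof uses the path method (Sinclair, 1992).

## 2 Denoising and noise processes

We write $\ell$ for the Hamming distance, $W$ for the associated Wasserstein distance, and $y^{\oplus i}$ for $y$ with coordinate $i$ flipped.

### 2.1 Walk-jump sampling

The denoiser determines the ratios between neighboring probabilities:
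$$
\rho_i(y):=\frac{q_\alpha(y^{\oplus i})}{q_\alpha(y)}=\mathbb E[e^{-2\alpha x_iy_i}|y]=\cosh 2\alpha-y_im_i(y)\sinh 2\alpha\ \in[e^{-2\alpha},e^{2\alpha}]. \tag{1}
$$
One step of the *walk* picks a uniform coordinate $i$ and flips it with probability $\rho_i/(1+\rho_i)$. This is Gibbs sampling for $q_\alpha$, whose continuous-time version is the small-step limit of discrete Langevin with the adjusted score of Gissler et al. (2026). The *jump* returns $\operatorname{sign}m(y)$. Given a learned denoiser $\hat m$ with values in $[-1,1]^d$, we use it in place of $m$ in both steps.

### 2.2 Noise processes and reverse models

*Efficient* means computable by randomized circuits of polynomial size, with real numbers kept to polynomially many digits. The circuits may depend on $p$, so our lower bounds apply to all architectures and training methods. A quantity is *negligible* if it is eventually smaller than every inverse polynomial. Sums over continuous observations are to be read as integrals.

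A *noise process* is an efficient random map $x\mapsto(y_1,\dots,y_J)$, with the observations listed in order of generation. A *reverse model* efficiently draws each $y_j$ given the previous observations, and finally draws $x$, with fresh randomness at each step.

Let $P$ be the true law of $(y_1,\dots,y_J,x)$ and $Q$ its law under the model. The usual training loss, the negative evidence lower bound, exceeds the entropy of $p$ by exactly $\mathrm{KL}(P\|Q)$. A *stage* is the sequence of observations up to an efficiently decidable stopping time. We view a stage as a channel applied to $x$.

A process is *coordinatewise* if it satisfies three conditions:

- Each $y_j$ is the output of a channel, with efficiently computable likelihoods, applied to a single coordinate of $x$.
- The coordinate and the channel are efficient functions of the previous observations.
- The process ends by revealing every coordinate.

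This includes autoregression and unmasking in any adaptive order. It also includes isotropic Gaussian and bit-flip diffusion, since a reverse step that updates coordinates independently can be split into single-coordinate steps. At every stage, the likelihood of $x$ is a product over coordinates.

### 2.3 Pseudorandom generators

In Section 4 we assume that there are one-way functions computable by, and secure against, polynomial-size circuits. By Håstad et al. (1999), for every integer $a\geqslant2$ there is then an efficient deterministic map
$$G:\{-1,1\}^n\to\{-1,1\}^D,\qquad D=n^a,$$
such that every efficient test distinguishes $G(s)$, for uniform $s$, from a uniform string with negligible advantage. We fix any $a\geqslant 8$ and let $n\to\infty$.

## 3 Sampling at a single noise level

### 3.1 A distribution that stores its own seed

Let $N=D+n$. A *word* is a pair $v=(z,c)\in\{-1,1\}^D\times\{-1,1\}^n$, and $u$ denotes the uniform law on words. Let $h:\{-1,1\}^D\to\{-1,1\}^n$ be an efficient deterministic function, to be chosen in Section 4.

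**The main component.** Draw a uniform seed $s$ and independent signs $e_1,\dots,e_D$ of mean $1/2$. Set
$$
w=G(s),\qquad z=w\circ e,\qquad V_0=(z,\ s\circ h(z)). \tag{2}
$$
The string $w$ can be recovered from $V_0$ through the map $w(z,c):=G(c\circ h(z))$.

**A path to the uniform law.** Draw independent uniform signs $\xi_1,\dots,\xi_D$. Let $z^{(i)}$ be $z$ with its first $i$ coordinates multiplied by $\xi_1,\dots,\xi_i$. For $i=1,\dots,D$, move from
$$(z^{(i-1)},s\circ h(z^{(i-1)}))\quad\text{to}\quad(z^{(i)},s\circ h(z^{(i)}))$$
by updating coordinate $i$ of $z$, and then the $n$ coordinates of $c$ in order. This gives words $V_0,\dots,V_T$, with $T=D(n+1)\leqslant N^2$. Consecutive words differ in at most one bit, and $V_T$ is uniform. With $p_t$ the law of $V_t$, define
$$
p=\Big(1-\frac1N\Big)p_0+\frac1{NT}\sum_{t=1}^Tp_t,\qquad\text{so that}\quad p_t\leqslant N^3p\ \text{ for all } t. \tag{3}
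$$

We record the structure of $p_t$. Suppose that step $t$ belongs to the $i$-th move, and condition on $(s,\xi_i)$; for $t=0$, condition on $s$ only. Then the $z$-part of $V_t$ has an explicit product law, with means in $\{0,\pm1/2\}$. The $c$-part is a function $c(z)$ of the $z$-part:
$$
c_j(z)=s_jh_j(z)\quad\text{or}\quad c_j(z)=s_jh_j(z_1,\dots,\xi_iz_i,\dots,z_D), \tag{4}
$$
according to whether coordinate $j$ has been updated. In particular, a word and a value of $\xi_i$ determine $s$. Hence $p_t(v)$ is a sum of at most two explicit terms, and $p(v)$ is efficiently computable.

**Repetition.** Fix a noise parameter $\alpha\in[N^{-O(1)},1]$. Let $r$ be the smallest odd integer with $(\cosh\alpha)^r\geqslant N^2$. The data vector $x\in\{-1,1\}^d$, with $d=rN$, repeats each bit of $v$ in a block of length $r$. We identify words with their repetitions, and so regard $p$ and $u$ as laws on $\{-1,1\}^d$. Since $\alpha^2d=\Theta(N\log N)$, the parameter $\alpha$ can be constant, or smaller than $d^{-1/2+\epsilon}$ for any fixed $\epsilon>0$.

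### 3.2 Convergence results

The results of this section use no cryptographic assumption. We start with the mixing of the walk (see the proof in Appendix A).

**Proposition 3.1 (Spectral gap).** *For all $G$ and $h$, Gibbs sampling for $q_\alpha$ has spectral gap $\Omega(d^{-10})$.*

**Theorem 3.2 (Walk-jump sampling).** *Let $\hat m$ be any denoiser with*
$$\mathbb E_{q_\alpha}\|\hat m(y)-m(y)\|_2^2\leqslant d^{-30}.$$
*Start from a noisy copy of a uniform word, walk for $d^{11}$ steps, and jump. The output is within total variation distance $O(1/N)$ of $p$. Moreover, an efficient denoiser of this accuracy exists.*

*Proof.* By Eq. (3), the initial law is at most $d^3q_\alpha$, and the exact walk preserves this bound. The Gibbs kernel is positive semidefinite, so Proposition 3.1 implies that the exact walk ends within $e^{-\Omega(d)}$ of $q_\alpha$.

By Eq. (1), the flip probability is $4$-Lipschitz in $m_i$. The exact and learned walks can therefore be coupled to agree throughout, except with probability $d^{11}\cdot d^3\cdot4d^{-15}=4/d$.

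Now let $y$ be a noisy copy of $x\sim p$, and let $\hat v$ be the word of blockwise majorities. By Chernoff's bound, each bit of $\hat v$ is wrong with probability at most $(\cosh\alpha)^{-r}\leqslant N^{-2}$, independently across blocks. Hence $\mathbb E(m_i-x_i)^2\leqslant4N^{-2}$. As $m$ and $x$ are constant on blocks,
$$
\mathbb P(\operatorname{sign}\hat m\neq x)\leqslant\mathbb P(\|m-x\|_\infty\geqslant\tfrac12)+\mathbb P(\|\hat m-m\|_\infty\geqslant\tfrac12)\leqslant\frac{16}N+4d^{-30}.
$$
This proves the first claim.

For the second, take $\hat m(y)=\mathbb E[x\mid y,\ \ell(v,\hat v)\leqslant R]$. It requires $O(N^R)$ evaluations of $p$, and
$$\mathbb E\|\hat m-m\|_2^2\leqslant4d\,\mathbb P(\ell(v,\hat v)>R)\leqslant4dN^{-R-1}.$$
Since $d$ is polynomial in $N$, a constant $R$ suffices. ∎

The hypothesis on $\hat m$ is a bound on its excess least-squares denoising loss. We have not optimized the exponents, and Section 5 gives a much faster walk.

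## 4 Comparison with diffusion models

### 4.1 Three properties of a noise channel

A channel applied to $x$ is also a channel $K(y|v)$ on words. Fix a family $\mathcal L$ of functions from words to $[0,1]$, with $\log|\mathcal L|$ polynomial in $d$.

- The channel is **admissible** if, for every $y$, the function $K(y|\cdot)/\max_vK(y|v)$ is within $4^{-N}$, in sup norm, of a member of $\mathcal L$.
- It is **lossy** if $\sum_y\max_v\mu(v)K(y|v)\leqslant2^{-4n}$ for every product law $\mu$ with means in $[-1/2,1/2]$. That is, under such a prior, the whole word cannot be guessed with probability above $2^{-4n}$.
- It is **informative** if some efficient $g$, with $\|g(y)\|_2^2\leqslant N$, satisfies $g(y)^\top v\geqslant N^{4/5}$ with probability $1-o(1)$ when $v$ is uniform.

These conditions are mild. The exponent $n$ is an arbitrarily small power of $N$, and the normalized correlation $N^{-1/5}$ tends to zero. The next lemma is proved in Appendix B.

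**Lemma 4.1 (Examples).** *For every constant $C\geqslant2$, the family $\mathcal L$ can be chosen so that all of the following are admissible: channels computed by circuits of size at most $d^C$, channels with product likelihoods, and channels whose log-likelihoods are polynomials in $v$ of degree at most $C$. The following admissible channels are lossy and informative.*

1. *Any efficient channel with efficiently computable likelihoods that acts independently and identically on the bits of $v$, if its optimal error probability on a uniform bit lies in $[6n/N,\ 1/2-N^{-1/6}]$.*
2. *Some stage of every coordinatewise process.*
3. *Any Gaussian observation $y=Av+\mathcal N(0,I)$, with $A$ of polynomial size and norm, such that $N/10\leqslant\log\det(I+10A^\top A)\leqslant N/5$.*

We fix such a family from now on. The first case covers the accumulation of weak Bernoulli measurements. The third covers Gaussian diffusion with a general covariance schedule, such as blurring or multiscale noise, as long as no single step skips the stated interval.

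### 4.2 Training under lossy noise

Fix $t\in\{0,\dots,T\}$. We compare three experiments, each of which produces $w$, a word $v$, and $y\sim K(\cdot|v)$.

- In the *real* experiment, $v=V_t$.
- The *decoupled* experiment is the real one, with the $c$-part of $v$ replaced by an independent uniform string.
- The *null* experiment is the decoupled one, with $w$ uniform instead of $G(s)$. Here $v\sim u$.

The first two are statistically close (see the proof in Appendix C).

**Proposition 4.2 (Decoupling).** *There is an efficient $h$ with the following property. For every admissible lossy channel and all $t$, $j$ and $s$, the laws of $(y,v_j)$ given $s$ in the real and decoupled experiments are within total variation distance $O(2^{-n/2})$.*

We use this $h$ in the definition of $p$. It depends on $\mathcal L$, but not on the channel.

**Theorem 4.3 (Lossy noise hides all structure).** *Let $K$ be efficient, admissible and lossy. Uniformly in $t$ and $j$, every efficient test on $(w,y,v_j)$ distinguishes the real and null experiments with negligible advantage. In particular, for every efficient denoiser $f$ with values in $[-1,1]^d$,*
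$$
\mathbb E_{x\sim p}\|x-f(y)\|_2^2-\mathbb E_{x\sim u}\|x-f(y)\|_2^2\quad\text{is negligible.}
$$

*Proof.* Proposition 4.2 takes us from the real experiment to the decoupled one. The decoupled experiment is an efficient function of $w$ and fresh randomness, and makes no other use of $s$. By the security of $G$, we may replace $w$ by a uniform string, which gives the null experiment. For the last claim, average over $t$ with the weights in Eq. (3) and sum over coordinates. ∎

The optimal denoiser for $u$, whenever it is efficient, is therefore also the best efficient denoiser for $p$, up to a negligible term. It follows that successful training produces the wrong distribution.

**Corollary 4.4 (Output of a trained model).** *Let $K$ be as in Theorem 4.3, and let $P_u$ be the law of $y$ when $x\sim u$. Let $\hat P$ be a model for $y$, and suppose that $\log\hat P$ and $\log P_u$ are efficiently computable and polynomially bounded. Let $f$ be an efficient jump with values in $\{-1,1\}^d$. Suppose that, on data from $p$,*
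$$
\mathbb E[-\log\hat P(y)]\leqslant\mathbb E[-\log P_u(y)]+\eta,\qquad\mathbb E\,\ell(x,f(y))\leqslant\eta d.
$$
*Then for $y\sim\hat P$,*
$$W(\text{law of }f(y),\,p)\geqslant\Big(\frac14-\eta-\sqrt{\eta/2}-o(1)\Big)d.$$

*Proof.* By Theorem 4.3, both hypotheses hold on data from $u$, up to negligible terms. The first becomes $\mathrm{KL}(P_u\|\hat P)\leqslant\eta+o(1)$. With Pinsker's inequality and the second, this gives
$$W(\text{law of }f(y),u)\leqslant(\eta+\sqrt{\eta/2}+o(1))d.$$
The function $F(v)=\min_s\ell(z,G(s))$ is $1$-Lipschitz on words. Its mean under $p$ is at most $D/4+1$. Its mean under $u$ is at least $D/2-\sqrt{nD}$, by the maximal inequality for $2^n$ sub-Gaussian variables. Thus $W(p,u)\geqslant(1/4-o(1))d$, and the triangle inequality concludes. ∎

The first hypothesis only asks the model to fit the data nearly as well as the trivial model does. If $y$ were drawn from its true law, the same jump would have error at most $\eta d$.

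### 4.3 No efficient reversal

We now consider reverse models that run to the end of the process. The next lemma shows that an accurate one can find an output of $G$ correlated with $w$.

**Lemma 4.5 (Reversal finds a correlated output).** *Let $P$ and $Q$ be laws of $(v,y)$. Let $g(y)\in\mathbb R^D$ satisfy $\|g(y)\|_2^2\leqslant N$, and let $\lambda>0$. Draw $(v,y)\sim P$ and $v'\sim Q(\cdot|y)$, and set*
$$
\delta_0=\mathbb P\big(g(y)^\top w(v)<\lambda\big),\qquad\delta_1=\mathbb P\Big(w(v)^\top w(v')\geqslant\frac{\lambda^2}{2N}\Big).
$$
*Then $1-\mathrm{TV}(P,Q)\leqslant\delta_0+(N/\lambda)\sqrt{2\delta_1}$.*

*Proof.* Let $\pi$ be the restriction of $\min(P,Q)$ to $\{g^\top w\geqslant\lambda\}$. Its mass $\delta$ is at least $1-\mathrm{TV}(P,Q)-\delta_0$. The law of $(v,y,v')$ dominates the measure
$$\frac{\pi(v,y)\,\pi(v',y)}{Q(y)},$$
whose mass is $\sum_y\pi(y)^2/Q(y)\geqslant\delta^2$ by Cauchy–Schwarz.

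Normalize this measure. Given $y$, the words $v$ and $v'$ are then independent and identically distributed, so
$$\mathbb E[w(v)^\top w(v')|y]=\|\mathbb E[w(v)|y]\|_2^2\geqslant\lambda^2/N.$$
The inner product never exceeds $N$, so it is at least $\lambda^2/(2N)$ with probability at least $\lambda^2/(2N^2)$. Therefore $\delta_1\geqslant\delta^2\lambda^2/(2N^2)$. ∎

**Theorem 4.6 (No efficient reversal).** *Consider any noise process that has an admissible, lossy and informative stage. On data from $p$, every reverse model satisfies $\mathrm{TV}(P,Q)=1-o(1)$.*

*Proof.* Replacing $p$ by $p_0$ changes $P$ by at most $1/N$. It suffices to treat the marginals on $(v,y)$, where $y$ is the given stage and the output of the model is decoded to a word by majority. We can sample $Q(\cdot|y)$ efficiently, by running the model from $y$. Apply Lemma 4.5 with $\lambda=N^{4/5}/4$, taking for $g$ the first $D$ coordinates of the informative estimator.

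Consider the null experiment with $t=0$. The discarded coordinates contribute at most $\sqrt{nN}=o(\lambda)$, so $g^\top z\geqslant3\lambda$ with probability $1-o(1)$. Moreover, $w=z\circ e$ with $e$ independent of $(v,y)$. Given $(v,y)$, the variable $g^\top w$ has mean $g^\top z/2$ and variance at most $N$. Hence $\mathbb P(g^\top w<\lambda)=o(1)$.

In the same experiment $w$ is uniform, while $w(v')$ is one of at most $2^n$ outputs of $G$. Hoeffding's inequality gives
$$
\mathbb P\Big(w^\top w(v')\geqslant\frac{\lambda^2}{2N}\Big)\leqslant2^n\exp(-N^{1/5}/2048),
$$
which is negligible because $n\leqslant N^{1/8}$.

Both events are efficient tests on $(w,y)$. By Theorem 4.3, $\delta_0=o(1)$ and $\delta_1$ is negligible. ∎

**The assumption is necessary.** Theorem 4.6 implies that no efficient algorithm approximately samples $x$ given $y$, where the pair $(x,y)$ is efficiently samplable. The map from the sampler's random bits to $y$ is thus distributionally one-way. The existence of such a map implies that of one-way functions (Impagliazzo and Luby, 1989).

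**Scope.** Some bound on the complexity of the noise is also needed, since a process large enough to evaluate $h$ could reveal the seed first. Our results concern models that reverse their noise process or minimize its training loss. They do not prevent a network from producing $p$ by other means, for instance by running the walk of Section 3.

## 5 Sparse Markov random fields

We now remove the path, the repetition and the need for high accuracy, at the price of a stronger assumption.

**Assumption.** There are constants $k$ and $\gamma\in(0,1)$, and maps $\{-1,1\}^n\to\{-1,1\}^{2n}$, with two properties. Each output depends on at most $k$ inputs, and each input affects at most $k$ outputs. Every efficient test distinguishes the output from a uniform string with advantage at most $2^{-\gamma n}$, for large $n$.

This is an exponential form of the conjectured security of Goldreich's (2000) expander construction at linear stretch; see the survey by Applebaum (2016). Composing such maps gives, for any fixed power of two $B$, a generator $G$ with $D=Bn$ outputs. It has bounded input and output locality, and advantage at most $2^{1-\gamma n}$.

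Split $z$ into $n$ blocks of length $B$, and let $h_j(z)$ be the product of the signs in block $j$. We take $x=v$, $d=N$, and the law of $V_0$ in Eq. (2):
$$
p(z,c)=2^{-d}\prod_{i=1}^D\Big(1+\frac12z_i\,G(c\circ h(z))_i\Big). \tag{5}
$$
Each factor lies in $[1/2,3/2]$ and involves a bounded number of variables. Each variable appears in a bounded number of factors.

**Theorem 5.1 (Separation for a sparse field).** *Under the assumption above, there are constants $B$, $\alpha_0$ and $c_0>0$ such that the distribution in Eq. (5) has the following properties.*

1. *Fix $\alpha\geqslant\alpha_0$ and $\epsilon>0$. The exact walk mixes in $O(d\log d)$ steps. There is a denoiser, each output of which depends on $O(1)$ coordinates, such that $O(d)$ steps from any starting point give a law $\nu$ with $\mathrm{KL}(\nu\|q_\alpha)\leqslant\epsilon d$. After the jump, the Wasserstein distance to $p$ is at most $(e^{-2\alpha}+\epsilon)d$.*
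2. *For every coordinatewise process and every reverse model, $\mathrm{KL}(P\|Q)\geqslant c_0d$ for all large $d$.*

See the proof in Appendix D. The constant $c_0$ does not depend on $\alpha$ or $\epsilon$. The error per coordinate of walk-jump sampling can thus be made arbitrarily small in linear time. No polynomial-size network can do the same for the variational gap of a coordinatewise diffusion model.

## 6 Conclusion

We have shown that sampling at a single noise level is not subsumed by diffusion. A walk must overcome the bottlenecks of one smoothed distribution, while a diffusion model must solve a denoising problem at every intermediate level. The second task can be intractable when the first is easy, even if the noise is tuned to the data.

The distributions in this paper are built for the purpose, and three questions remain open: (1) whether natural data sets show the same effect; (2) whether Theorem 5.1 follows from one-way functions alone; and (3) whether Theorem 4.6 extends to processes, such as random parity measurements, that stay uninformative until they determine the whole sample.

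## A Proof of Proposition 3.1

We build a random path of single-bit flips that starts from $q_\alpha$ and ends at an independent point. At all times, its law will be at most a polynomial multiple of $q_\alpha$.

**Replacing one block.** Let $K_+$ and $K_-$ be the laws of a noisy block whose clean bit is $+1$ and $-1$. Take a current block and a target block, independent, each with one of these laws. We move from the first to the second in at most $r$ flips.

Among the bits that still differ from the target, flip a uniformly chosen one that has the sign of the current sum. If there is none, flip a uniformly chosen differing bit. Since $r$ is odd, a flip of the first kind does not increase the absolute value of the sum. Flips of the second kind move the sum monotonically to its final value. The absolute sum therefore never exceeds the larger of its two endpoint values. Moreover, the block is exchangeable at all times.

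Let $\psi(j)$ be the probability under $K_+$ that the sum equals $j$. This binomial law is unimodal. It satisfies $\psi(-j)\leqslant\psi(j)$ for $j>0$, and
$$\psi(1)\geqslant\frac{(\cosh\alpha)^{-r}}{r+1}.$$
For odd $j'\geqslant j\geqslant1$, we have $\psi(j')\leqslant\psi(j)/\psi(1)$. Indeed, either $j$ is at or beyond the mode, or $\psi(j)\geqslant\psi(1)$.

At any time, the absolute sum is thus at least $j$ with probability at most
$$
4\sum_{j'\geqslant j}\psi(j')\leqslant M\psi(j),\qquad M=4r(r+1)(\cosh\alpha)^r\leqslant20d^2.
$$
The bound on $M$ uses $(\cosh\alpha)^r\leqslant N^2\cosh^2(1)$. By exchangeability, the law of the block is at all times at most $M\max(K_+,K_-)$.

**The full path.** Draw $V_0,\dots,V_T$ and, independently, an index $\tau$ with the weights in Eq. (3). Let $Y_0$ be a noisy copy of $V_\tau$, so that $Y_0\sim q_\alpha$. The path has two phases.

1. For $t=0,\dots,T-1$: if $t\geqslant\tau$ and $V_{t+1}\neq V_t$, replace the block of the differing bit by a fresh noisy copy of its new value. Otherwise do nothing.
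2. Replace each of the $N$ blocks by a fresh noisy copy of a fresh uniform bit.

Give each of these $T+N$ operations exactly $r$ time steps, adding idle steps as needed. The total length is $\Lambda=r(T+N)\leqslant2d^2$, and $Y_\Lambda$ is independent of $Y_0$.

Let $K_\alpha(\cdot|v)$ be the law of a noisy copy of $v$. Condition on $\tau$ and on the words. During operation $t$ of the first phase, the law of the current point is at most
$$M\big[K_\alpha(\cdot|V_{\max(t,\tau)})+K_\alpha(\cdot|V_{\max(t+1,\tau)})\big].$$
During the second phase, its unconditional law is at most $2M$ times that of a noisy uniform word. By Eq. (3), every point of the path has law at most $2MN^3q_\alpha\leqslant40d^5q_\alpha$.

For any function $f$, independence of the endpoints and Cauchy–Schwarz give
$$
\operatorname{Var}_{q_\alpha}f\leqslant\mathbb E\big(f(Y_0)-f(Y_\Lambda)\big)^2\leqslant40d^5\Lambda^2\sum_{i=1}^d\mathbb E_{q_\alpha}\big(f(y)-f(y^{\oplus i})\big)^2 .
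$$
By Eq. (1), every flip probability is at least $1/(1+e^2)$. The last sum is therefore at most $2(1+e^2)d$ times the Dirichlet form of the walk. The gap is $\Omega(d^{-10})$. ∎

## B Proof of Lemma 4.1

**The family $\mathcal L$.** There are $\exp(O(d^C\log d))$ pairs formed by a circuit of size at most $d^C$ and one of its outputs. We put the corresponding normalized likelihoods in $\mathcal L$.

Next, consider the functions $e^\phi\leqslant1$, where $\phi$ ranges over the polynomials of degree at most $C$. These polynomials form a space of dimension $k\leqslant(N+1)^C$. Round each value of $e^\phi$ down to a multiple of $4^{-N}$. The result is determined by the position of $\phi$ relative to the $8^N$ hyperplanes
$$\phi(v)=\log(j4^{-N}),\qquad v\in\{-1,1\}^N,\quad 1\leqslant j\leqslant4^N.$$
Such an arrangement has at most $(2\cdot8^N+1)^k$ faces. We add these roundings to $\mathcal L$, and $\log|\mathcal L|$ remains polynomial. Product likelihoods are limits of functions of this form, so they are covered as well.

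**Case 1.** Let $\theta$ be the error probability on a uniform bit. Under a prior with probabilities in $[1/4,3/4]$, the optimal error is at least $\theta/2$. The word is therefore guessed with probability at most $e^{-\theta N/2}\leqslant e^{-3n}\leqslant2^{-4n}$.

Under $u$, the bitwise maximum likelihood estimate has inner product $(1-2\theta)N\geqslant2N^{5/6}$ with $v$ in expectation. Hoeffding's inequality shows that the channel is informative.

**Case 2.** Let $b_i=\mathbb E_u[v_i|y]$, which is efficiently computable from the product likelihood. Stop the first time that $\sum_i|b_i|\geqslant N/2$. This time is reached, because the process ends by revealing $v$. Each step changes only one $b_i$, so the sum is then at most $N/2+1$.

Under any prior in the definition of a lossy channel, the posterior is a product law. It gives each value of bit $i$ a probability of at least $(1-|b_i|)/6$. Its largest atom is thus at most $\exp(-(N/2-1)/6)\leqslant2^{-4n}$.

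Under $u$ and given $y$, the variable $\operatorname{sign}(b)^\top v$ is a sum of $N$ independent terms in $[-1,1]$, with mean at least $N/2$. The stage is therefore informative.

**Case 3.** Let $S=A^\top A$. Since $\|v\|_2^2=N$ on the hypercube, a Gaussian integral gives
$$
\int\max_{v\in\{-1,1\}^N}K(y|v)\,dy\leqslant e^{N/20}\int\max_{v\in\mathbb R^N}K(y|v)e^{-\|v\|_2^2/20}\,dy=e^{N/20}\det(I+10S)^{1/2}.
$$
The guessing probability is at most $(3/4)^Ne^{3N/20}\leqslant2^{-4n}$.

The eigenvalues of $S$ are polynomially bounded, so the lower bound on the determinant implies
$$\operatorname{tr}S(I+S)^{-1}=\Omega(N/\log N).$$
Let $\hat v=(I+S)^{-1}A^\top y$. Under $u$, the inner product $\hat v^\top v$ has this trace as its mean, and its variance is $O(N)$. Also, $\|\hat v\|_2\leqslant2\sqrt N$ with probability $1-o(1)$, because $(I+S)^{-1}A^\top$ has operator norm at most $1/2$ and rank at most $N$. Take $g=\hat v/2$ on this event, and $g=0$ otherwise. ∎

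## C Proof of Proposition 4.2

We use the following inequality (Bellare and Rompel, 1994, Lemma 2.3). If $\kappa\geqslant4$ is even and $X$ is a sum of $\kappa$-wise independent variables in $[0,1]$, then
$$
\mathbb P(|X-\mathbb EX|\geqslant\theta)\leqslant8\Big(\frac{\kappa\,\mathbb EX+\kappa^2}{\theta^2}\Big)^{\kappa/2}. \tag{6}
$$

**Choice of $h$.** Set $\kappa=2\lceil\log_2|\mathcal L|+N\rceil$. Let $h_1,\dots,h_n$ be independent, each given by one bit of a uniformly random polynomial of degree less than $\kappa$ over $\mathbb F_{2^D}$. Then $h$ is efficient.

Fix $(s,t,\xi_i)$ as in Eq. (4), and let $\mu$ be the product law of $z$. Over the choice of $h$, the values $c(z)$ are uniform and $\kappa$-wise independent. This holds because each coordinate in Eq. (4) applies its own $h_j$ to a bijective image of $z$.

For $L\in\mathcal L$, put
$$
\omega(z,c)=\mu(z)L(z,c),\qquad Z_L=2^{-n}\sum_v\omega(v).
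$$
Call a word $v$ *light* if $\omega(v)\leqslant4^{-n}Z_L$, and *heavy* otherwise. For a coordinate $j$ and a sign $\sigma$, let $\omega'$ be the restriction of $\omega$ to the light words with $v_j=\sigma$. We require that
$$
\Big|\sum_z\omega'(z,c(z))-2^{-n}\sum_v\omega'(v)\Big|\leqslant2^{-n/2}Z_L. \tag{7}
$$

This is trivial if $Z_L=0$. Otherwise, the second sum is the expectation of the first. After dividing by $4^{-n}Z_L$, we can apply Eq. (6) with $\mathbb EX\leqslant4^n$ and $\theta=2^{3n/2}$. For large $n$, Eq. (7) fails with probability at most
$$8(2\kappa2^{-n})^{\kappa/2}\leqslant8\cdot2^{-\kappa}.$$
There are at most $4N(T+1)2^n|\mathcal L|$ choices of $(s,t,\xi_i,L,j,\sigma)$. With probability at least $1-2^{-N}$, Eq. (7) holds for all of them. Fix such an $h$.

**Comparing the experiments.** Let $K$ be admissible and lossy, and write $k(y)=\max_vK(y|v)$. Choose $L_y\in\mathcal L$ by admissibility. Since $\sum_yk(y)\leqslant2^N$, replacing $K(y|v)$ by $k(y)L_y(v)$ changes any joint law of $(v,y)$ by at most $2^{-N}$ in $\ell_1$. We make this replacement in both experiments, and call a pair $(v,y)$ light if $v$ is light for $L_y$.

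The decoupled experiment now has total mass $\sum_yk(y)Z_{L_y}\leqslant2$. By Eq. (7), the light parts of the two experiments induce measures on $(y,v_j)$ that differ by at most $4\cdot2^{-n/2}$ in $\ell_1$.

If a given $y$ has a heavy word, then $Z_{L_y}\leqslant4^n\max_v\mu(z)L_y(v)$. The heavy mass in the decoupled experiment is therefore at most
$$
2^{3n}\sum_y\max_v\ 2^{-n}\mu(z)\,k(y)L_y(v)\leqslant2^{3n}(2^{-4n}+2^{-N})\leqslant2^{1-n}.
$$
Here we applied the definition of a lossy channel to the product prior $2^{-n}\mu(z)$.

Both total masses are within $2^{-N}$ of one, and the light masses nearly agree. The heavy mass in the real experiment is thus $O(2^{-n/2})$ as well. Adding these contributions and averaging over $\xi_i$ proves the proposition. ∎

## D Proof of Theorem 5.1

We prove the second part first, since it determines $B$.

### D.1 Reverse models

Let $\beta=\gamma/20$ and $b_i=\mathbb E_u[z_i|y]$. Let $y$ be the stage at which $\sum_{i\leqslant D}|b_i|$ first reaches $\beta D$. As in Appendix B, the sum is then at most $\beta D+1$. We use the three experiments of Section 4.2, with $t=0$.

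**Comparing the experiments.** Given $s$, the real experiment is the decoupled one conditioned on $c\circ h(z)=s$, an event of probability $2^{-n}$. In the decoupled experiment, the bits of $v$ are independent given $(s,y)$. By Bayes' rule,
$$
\frac{\mathbb P_{\rm real}(y|s)}{\mathbb P_{\rm dec}(y|s)}=\prod_{j=1}^n\Big(1+s_j\,\mathbb E_{\rm dec}[c_j|s,y]\prod_{i\in\text{block }j}\mathbb E_{\rm dec}[z_i|s,y]\Big),
$$
where $|\mathbb E_{\rm dec}[z_i|s,y]|\leqslant1/2+|b_i|$.

For $B\geqslant4$, at most $4\beta n+1$ blocks have an average of $|b_i|$ above $1/4$, and each contributes a factor of at most $2$. In every other block, the inner product over $i$ is at most $(3/4)^B$ in absolute value, by the inequality of arithmetic and geometric means. For large $B$ and $n$, the ratio is thus at most
$$2^{4\beta n+1}\exp\big(n(3/4)^B\big)\leqslant2^{\gamma n/2}.$$
Combining this with the security of $G$, every efficient test $E$ on $(w,y)$ satisfies
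$$
\mathbb P_{\rm real}(E)\leqslant2^{\gamma n/2}\big(\mathbb P_{\rm null}(E)+2^{1-\gamma n}\big). \tag{8}
$$

**Applying Lemma 4.5.** Take $g=\operatorname{sign}(b)$ and $\lambda=\beta D/4$. In the null experiment, the bits $w_i$ are independent given $y$, with means $b_i/2$. Hoeffding's inequality gives
$$
\mathbb P_{\rm null}(g^\top w<\lambda)\leqslant e^{-\beta^2D/32}.
$$
Since $N\leqslant2D$, a union bound over the outputs of $G$ gives
$$
\mathbb P_{\rm null}\Big(w^\top w(v')\geqslant\frac{\lambda^2}{2N}\Big)\leqslant2^ne^{-\beta^4D/8192}.
$$
Choose $B$ so large that both bounds are at most $2^{-\gamma n}$. By Eq. (8), $\delta_0$ and $\delta_1$ are at most $3\cdot2^{-\gamma n/2}$. Lemma 4.5 and data processing give $1-\mathrm{TV}(P,Q)=O(2^{-\gamma n/4})$.

The Bretagnolle–Huber inequality states that $1-\mathrm{TV}(P,Q)\geqslant\frac12e^{-\mathrm{KL}(P\|Q)}$. As $d=(B+1)n$, we obtain $\mathrm{KL}(P\|Q)\geqslant c_0d$.

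### D.2 Walk-jump sampling

Below, $C$ denotes constants that may depend on $\alpha$, $B$ and $k$, but not on $d$.

**A log-Sobolev inequality.** A sample $y\sim q_\alpha$ is a function of the independent signs $\zeta=(s,e,\varepsilon)$. Flipping $\zeta_a$ changes $y$ only inside a fixed set $J_a$ of bounded size, and each coordinate belongs to a bounded number of these sets. For $f\geqslant0$, the log-Sobolev inequality for product measures (Diaconis and Saloff-Coste, 1996) gives
$$
\operatorname{Ent}_{q_\alpha}f\leqslant C\sum_a\mathbb E\Big(\sqrt{f(y(\zeta))}-\sqrt{f(y(\zeta^{\oplus a}))}\Big)^2 .
$$
Join $y(\zeta)$ to $y(\zeta^{\oplus a})$ by single flips inside $J_a$. By Eq. (1), points that agree outside $J_a$ have probabilities within a constant factor of each other. Hence
$$
\operatorname{Ent}_{q_\alpha}f\leqslant C\sum_i\mathbb E_{q_\alpha}\Big(\sqrt{f(y)}-\sqrt{f(y^{\oplus i})}\Big)^2\leqslant C\sum_i\mathbb E_{q_\alpha}\operatorname{Ent}_if. \tag{9}
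$$
Here $\operatorname{Ent}_i$ is taken conditionally on all coordinates but $i$. The last step uses Eq. (1) and the inequality $\operatorname{Var}\sqrt f\leqslant\operatorname{Ent}f$.

The same representation and the bounded differences inequality show that $1$-Lipschitz functions are sub-Gaussian under $q_\alpha$, with variance proxy $Cd$. The variational formula for relative entropy and Kantorovich duality then give, for every law $\nu$,
$$
W(\nu,q_\alpha)\leqslant C\sqrt{d\,\mathrm{KL}(\nu\|q_\alpha)}. \tag{10}
$$

**A local denoiser.** Let $\Delta\geqslant2$ bound both the number of factors that contain a variable and its number of neighbors in Eq. (5). Given $y$ and all the other coordinates of $x$, we have $x_i\neq y_i$ with probability at most $3^\Delta e^{-2\alpha}$. Choose $\alpha_0$ such that $\Delta3^\Delta e^{-2\alpha_0}\leqslant1/2$.

For every $y$, the total influence on each site of the posterior is then at most $1/2$. By Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20), conditioning on the sites at graph distance greater than $R$ from $i$ changes the mean of $x_i$ by $O(2^{-R})$.

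Define $\hat m_i(y)$ as the posterior mean of $x_i$, given that $x_j=y_j$ at all those sites. It depends on a bounded number of coordinates of $y$. For any $\eta>0$, a constant $R$ gives $\|\hat m(y)-m(y)\|_\infty\leqslant\eta$ for all $y$. At this noise level, $\operatorname{sign}\hat m(y)=y$.

**The learned walk.** Let $\Gamma_i$ and $\hat\Gamma_i$ be the exact and learned updates of coordinate $i$. The flip probabilities are bounded away from $0$ and $1$. For small $\eta$, we can therefore write
$$\hat\Gamma_i=(1-\eta')\Gamma_i+\eta'\Gamma_i',\qquad\eta'=C\eta\leqslant1/2,$$
where $\Gamma_i'$ is a kernel that changes only coordinate $i$.

With $H(\nu)=\mathrm{KL}(\nu\|q_\alpha)$, the chain rule gives
$$
H(\nu\Gamma_i)=H(\nu)-\mathbb E_{q_\alpha}\operatorname{Ent}_i(\nu/q_\alpha),\qquad H(\nu\Gamma_i')\leqslant H(\nu)+\log(1+e^{2\alpha}).
$$
By convexity and Eq. (9), the successive laws $\nu_j$ of the learned walk satisfy
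$$
H(\nu_{j+1})\leqslant\Big(1-\frac1{Cd}\Big)H(\nu_j)+C\eta,\qquad H(\nu_0)\leqslant d\log(1+e^{2\alpha}).
$$
With $\eta=0$, this shows that the exact walk mixes in $O(d\log d)$ steps. With $\eta>0$, it gives $H(\nu_j)\leqslant C\eta d$ after $O(d\log(1/\eta))$ steps.

Finally, the jump returns $y$, and $W(q_\alpha,p)\leqslant\mathbb E\,\ell(x,y)\leqslant de^{-2\alpha}$. By Eq. (10), the output is within Wasserstein distance $(e^{-2\alpha}+C\sqrt\eta)d$ of $p$. Taking $\eta$ small enough completes the proof. ∎
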